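# A SHORT PROOF OF THE LIPSCHITZIAN STABILITY OF NEWTON'S METHOD FOR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an inclusion $v\in f(x)+F(x)$ in Banach spaces, where $\nabla f$ is Lipschitz continuous on bounded sets and $F$ has closed graph. We give a short proof of Dontchev's theorem that local upper-Lipschitz continuity, Aubin continuity and Lipschitzian localization pass from the solution map to the map assigning the set of Newton sequences to a starting point and a parameter. We also prove the converses, the first of them under a nonemptiness condition, and the same statements for convergent Newton sequences. The proof treats a whole Newton sequence as one solution of a perturbed inclusion, so it needs no induction along the iterates.

**Keywords:** Newton's method, generalized equations, Aubin continuity, strong regularity, sequence spaces.

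## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, and consider the inclusion

$$v\in f(x)+F(x). \tag{1}$$

Throughout, $f:X\to Y$ is differentiable, $\nabla f$ is Lipschitz continuous on bounded sets, and $F:X\rightrightarrows Y$ has closed graph. This includes the setting of Dontchev [6], where the spaces are finite-dimensional and $f$ is $C^2$. The solution map $\mathbf S=(f+F)^{-1}$ has closed graph, and we fix a point $(v^*,x^*)$ in it.

A *Newton sequence* for $v$ starting from $x_0=x$ is a sequence $\xi=(x_1,x_2,\dots)$ with

$$v\in f(x_{k-1})+\nabla f(x_{k-1})(x_k-x_{k-1})+F(x_k)\qquad\text{for } k=1,2,\dots. \tag{2}$$

We write $\mathbf N(x,v)$ for the set of these sequences and $\mathcal N(x,v)$ for the subset of convergent ones. Sequences are compared in the supremum norm, and the reference sequence is $\xi^*=(x^*,x^*,\dots)$. Unbounded sequences lie at infinite distance from $\xi^*$ and play no role, so we discard them.

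The main result of [6], stated there as Theorems 3.3, 4.2, 4.3 and 5.3, is that $\mathbf N$ inherits three Lipschitz-type properties from $\mathbf S$, with certain converses. The argument takes the properties one at a time and has three stages:

1. Pass from $\mathbf S$ to the solution map of the linearized inclusion.
2. Pass from there to the map describing one Newton step, estimating its dependence on the point of linearization.
3. Carry this estimate along the sequence by induction.

Later work allows a parameter in $f$. Dontchev and Rockafellar [7] treat Lipschitzian localization, and Aragón Artacho et al. [2] treat Aubin continuity for convergent Newton sequences. See also [4, Section 6], [5] and [8, Chapter 6]. As far as we know, the existing proofs all advance one iterate at a time.

We replace the three stages by one identity. With the Taylor remainder

$$r(x,z)=f(z)-f(x)-\nabla f(x)(z-x),$$

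the iteration (2) reads

$$x_k\in \mathbf S\big(v+r(x_{k-1},x_k)\big)\qquad\text{for } k=1,2,\dots. \tag{3}$$

We regard (3) as a single inclusion for the unknown $\xi$. It consists of independent copies of (1), coupled only through $r$, and $r$ has a small Lipschitz constant. One elementary perturbation argument then gives the three properties.

The ingredients are known. Viewing one Newton step as a solution of a perturbed inclusion is standard in convergence analysis, see e.g. Bonnans [3]. Solving for a whole orbit in a sequence space is the device of Irwin's proof of the stable manifold theorem [9], see also [1]. Our contribution is to combine them into a shorter proof.

Section 2 proves the perturbation lemma, and Section 3 the main theorem. Section 4 derives quadratic convergence and a comparison of $\mathbf N$ with the one-step map. No result from the literature is used beyond elementary calculus. We do not revisit the applications to optimization in [6].

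After a translation we may and do assume that $x^*=0$ and $v^*=0$. Products carry the maximum norm, $B_a$ is the closed ball of radius $a$ about the origin, and $K>0$ is a Lipschitz constant of $\nabla f$ on $B_1$.

## 2. LIPSCHITZ-TYPE PROPERTIES

**Definition 2.1** *Let $\Gamma:W\rightrightarrows Z$ act between Banach spaces, with $0\in\Gamma(0)$. Each of the following properties is said to hold if it holds for some radius $a>0$ and some growth constant $c>0$.*

**(U)** *Local upper-Lipschitz continuity: $\|z\|\le c\|w\|$ whenever $z\in\Gamma(w)$ and $w,z\in B_a$.*

**(A)** *Aubin continuity: whenever $z\in\Gamma(w)$ and $w,w',z\in B_a$, some $z'\in\Gamma(w')$ satisfies $\|z'-z\|\le c\|w'-w\|$.*

**(E)** *Nonemptiness: for every $w\in B_a$, some $z\in\Gamma(w)$ satisfies $\|z\|\le c\|w\|$.*

**(LL)** *Lipschitzian localization: (E) holds, and $\|z'-z\|\le c\|w'-w\|$ whenever $z\in\Gamma(w)$, $z'\in\Gamma(w')$ and $w,w',z,z'\in B_a$.*

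All four persist when $a$ is decreased, so the separate radii for $w$ and $z$ used in [6] make no difference. Property (LL) says that $w\mapsto\Gamma(w)\cap B_a$ is single-valued and Lipschitz continuous near $0$. Taking $(w,z)=(0,0)$ shows that (A) implies (E). Also, (LL) implies (A) with radius $\min\{a,a/c\}$, since the point $z'$ given by (E) then lies in $B_a$.

The pair (U), (E) says that $\Gamma$ is locally upper-Lipschitz and locally nonempty-valued with the same neighborhoods. This is the form in which nonemptiness is used in the proof of [6, Theorem 3.2]; see also Remark 3.2 below.

The next lemma is a parametric form of the Lyusternik–Graves and Robinson theorems, compare [10], [8, Chapter 5] and [6, Lemmas 2.1, 4.1, 5.1]. Its proof is the classical successive approximation, which we give in full.

**Lemma 2.1** *Let $Q,W,Z$ be Banach spaces. Let $\Gamma:W\rightrightarrows Z$ have closed graph and one of the properties (U), (A), (LL), with growth constant $c$. Let $h:Q\times Z\to W$ satisfy $h(0,0)=0$ and be Lipschitz continuous near the origin, with a constant $\lambda<1/c$ in its second variable. Then*

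$$\Sigma(p)=\{z\mid z\in\Gamma(h(p,z))\}$$

*has the same property. Moreover, for $(p,z)\in\operatorname{graph}\Sigma$ and $p'$ sufficiently near the origin, the estimate*

$$\|z'-z\|\le\kappa\,\|h(p',z)-h(p,z)\|,\qquad \kappa=\frac{c}{1-c\lambda}, \tag{4}$$

*holds for some $z'\in\Sigma(p')$ under (A). It holds for every $z'\in\Sigma(p')$ in a fixed neighborhood of $0$ under (LL), and also under (U) if $(p,z)=(0,0)$.*

**Proof.** Let $a$ be a radius for $\Gamma$. Choose $\delta\in(0,a]$ so that on $B_\delta\times B_\delta$ the function $h$ has the stated Lipschitz properties and takes values in $B_a$. Let $z\in\Sigma(p)$ and $p,p',z\in B_\delta$, and put $d=\|h(p',z)-h(p,z)\|$.

Under (LL), or under (U) with $(p,z)=(0,0)$, every $z'\in\Sigma(p')\cap B_\delta$ satisfies

$$\|z'-z\|\le c\|h(p',z')-h(p,z)\|\le c\lambda\|z'-z\|+cd.$$

This is (4).

Under (A), take $p,p',z$ so near the origin that $\|z\|+\kappa d\le\delta$. Start from $w_0=h(p,z)$ and $z_0=z\in\Gamma(w_0)$, and choose successively

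$$w_{j+1}=h(p',z_j),\qquad z_{j+1}\in\Gamma(w_{j+1}),\qquad \|z_{j+1}-z_j\|\le c\|w_{j+1}-w_j\|.$$

This is possible as long as $z_j\in B_\delta$. Since $\|w_1-w_0\|=d$ and $\|w_{j+1}-w_j\|\le\lambda\|z_j-z_{j-1}\|$ for $j\ge1$, we have $\|z_{j+1}-z_j\|\le cd(c\lambda)^j$. Hence the points stay within $\kappa d$ of $z$, so they remain in $B_\delta$, and they converge to some $z'$ satisfying (4). The graph of $\Gamma$ is closed, so $z'\in\Gamma(h(p',z'))$.

As $h$ is Lipschitz continuous in $p$, (4) gives the required inequality for $\Sigma$ in each case. Under (LL), the map $\Gamma$ also has (A), so $\Sigma$ has (A) and hence (E). □

## 3. LIPSCHITZ-TYPE PROPERTIES OF THE NEWTON MAP

We need two bounds on the remainder. For $\delta\le1$ and $x,z,x',z'\in B_\delta$,

$$\|r(x,z)\|\le\tfrac12K\|z-x\|^2,\qquad \|r(x,z)-r(x',z')\|\le 6K\delta\,\|(x,z)-(x',z')\|. \tag{5}$$

The first is Taylor's formula. For the second, note that $r$ is unchanged when a linear map is subtracted from $f$, so in proving it we may suppose $\nabla f(0)=0$. Then $\|\nabla f\|\le K\delta$ on $B_\delta$. Thus $f(z)$ and $f(x)$ each contribute $K\delta$ to the Lipschitz constant, and the product $\nabla f(x)(z-x)$ contributes at most $K\delta\cdot2+K\cdot2\delta$.

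**Theorem 3.1** *Under the standing assumptions on $f$ and $F$, let $\mathbf M$ be either $\mathbf N$ or $\mathcal N$. Consider $\mathbf S$ at $(v^*,x^*)$ and $\mathbf M$ at $((x^*,v^*),\xi^*)$.*

*(i) If $\mathbf S$ is locally upper-Lipschitz, then so is $\mathbf M$. The converse holds if $\mathbf M$ also has the nonemptiness property (E).*

*(ii) $\mathbf S$ is Aubin continuous if and only if $\mathbf M$ is.*

*(iii) $\mathbf S$ has a Lipschitzian localization if and only if $\mathbf M$ has one.*

Steps 1 and 2 below prove all of Theorems 3.3, 4.2, 4.3 and 5.3 of [6]. Step 3 adds the passage from $\mathbf S$ to $\mathcal N$, which for Aubin continuity is due to [2].

**Proof.** *Step 1: from $\mathbf S$ to $\mathbf N$.* Let $\mathbf S$ have (U), (A) or (LL), with constants $a$ and $c$. Put $Z=\ell^\infty(X)$ and $W=\ell^\infty(Y)$. For $\eta=(y_k)\in W$ and $\xi=(x_k)\in Z$ define

$$\Gamma(\eta)=\{\xi\in Z\mid x_k\in\mathbf S(y_k)\text{ for all }k\},\qquad h((x,v),\xi)=\big(v+r(x_{k-1},x_k)\big)_{k\ge1},$$

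where $x_0=x$. Arguing coordinate by coordinate, $\Gamma$ has closed graph and the same property as $\mathbf S$, with the same constants. By (5), $h$ is Lipschitz continuous on $B_\delta\times B_\delta$, and its constant in $\xi$ is $6K\delta$, which is less than $1/c$ for small $\delta$. By (3),

$$\mathbf N(x,v)=\{\xi\mid\xi\in\Gamma(h((x,v),\xi))\}.$$

Lemma 2.1 now gives the property for $\mathbf N$.

*Step 2: from $\mathbf M$ to $\mathbf S$.* Let $\mathbf M$ have (U) and (E), or (A), or (LL), with growth constant $c$. In every case it has (E). Let

$$\mathbf L(w)=\{z\mid z\in\mathbf S(w+r(0,z))\}$$

be the set of Newton steps from $0$ for $w$. This map has closed graph, and the first term of any sequence in $\mathbf M(0,w)$ belongs to $\mathbf L(w)$.

Conversely, let $z\in\mathbf L(w)$ with $(z,w)$ near the origin. By (E) there is a sequence in $\mathbf M(z,w)$ of norm at most $c\|(z,w)\|$. Placing $z$ in front of it, as in the proof of [6, Theorem 3.2], gives a sequence in $\mathbf M(0,w)$ with first term $z$ and norm at most $\max\{1,c\}\|(z,w)\|$.

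So points of $\operatorname{graph}\mathbf L$ near the origin extend to points of $\operatorname{graph}\mathbf M(0,\cdot)$ near the origin. Apply the property of $\mathbf M$ to these extensions and take first terms. Since taking first terms does not increase distances, $\mathbf L$ has the same property. Finally, the definition of $\mathbf L$ gives

$$\mathbf S(v)=\{z\mid z\in\mathbf L(v-r(0,z))\}. \tag{6}$$

By (5) and Lemma 2.1, $\mathbf S$ has the property too.

*Step 3: from $\mathbf S$ to $\mathcal N$.* Repeat Step 1 with $Z$ and $W$ replaced by the Banach spaces of convergent sequences. By continuity of $r$, the function $h$ still takes values in $W$. The inequalities in (U) and (LL) survive the restriction. Since (LL) implies (A), and (A) implies (E), it remains only to check that (A) passes from $\mathbf S$ to $\Gamma$.

Let $\xi\in\Gamma(\eta)$ and $\eta'$ be given, with $\xi,\eta,\eta'$ of norm at most $a/(1+2c)$. We may assume $d=\|\eta'-\eta\|>0$. Denote the limits of these sequences by $\bar x,\bar y,\bar y'$, so that $\bar x\in\mathbf S(\bar y)$. Choose $\bar x'\in\mathbf S(\bar y')$ with $\|\bar x'-\bar x\|\le cd$. Then $\bar x'\in B_a$, so we can choose

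$$x_k'\in\mathbf S(y_k')\quad\text{with}\quad\|x_k'-\bar x'\|\le c\|y_k'-\bar y'\|.$$

Now $x_k'\to\bar x'$, so $\|x_k'-x_k\|\le2cd$ for all but finitely many $k$. For the exceptional indices, use (A) at $(y_k,x_k)$ to replace $x_k'$ by a point of $\mathbf S(y_k')$ within $cd$ of $x_k$. Thus $\Gamma$ has (A) with growth constant $2c$. □

**Remark 3.1** In Step 1, estimate (4) gives

$$\|\xi'-\xi\|\le\frac{c}{1-6cK\delta}\big(\|v'-v\|+6K\delta\|x'-x\|\big).$$

On small neighborhoods, the growth constant of $\mathbf N$ in $v$ is therefore arbitrarily close to that of $\mathbf S$, and its growth constant in $x$ is arbitrarily small.

**Remark 3.2** Condition (E) cannot be omitted from the converse in (i). Take $f(x)=(x^2,x^3)$ on $\mathbf R$ and $F=-f$. Then $\mathbf S(0)=\mathbf R$, so $\mathbf S$ fails (U). Here (3) becomes

$$v+d_k^2\,(1,\;x_k+2x_{k-1})=0,\qquad d_k=x_k-x_{k-1},$$

so $|d_k|$ is constant. If it were nonzero, $x_k+2x_{k-1}$ would be constant as well, giving the contradiction $d_{k+1}=-2d_k$. Hence the only possible Newton sequence from $x$ is $(x,x,\dots)$, and $\mathbf N$ has (U).

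Redefining $F(1)=\mathbf R^2$ changes nothing near the origin, but puts $(1,1,\dots)$ in every $\mathbf N(x,v)$. So nonemptiness in some unrelated larger ball would not suffice either.

## 4. CONVERGENCE AND THE ONE-STEP MAP

This section is not needed for Theorem 3.1. Let

$$\mathbf P(x,v)=\{z\mid z\in\mathbf S(v+r(x,z))\}$$

be the set of Newton steps from $x$ for $v$. By (5), Lemma 2.1 applies with $\Gamma=\mathbf S$ and $h((x,v),z)=v+r(x,z)$. Hence $\mathbf P$ inherits each of (U), (A), (LL) from $\mathbf S$.

The first corollary gives the quadratic convergence results of [6] (Corollary 3.1(c) and Theorems 4.1 and 5.2), with uniqueness understood locally.

**Corollary 4.1** *In each of the following cases, the conclusion holds for some $\Theta>0$ and all sufficiently small $\sigma>0$.*

*(i) If $\mathbf S$ has (U), then every Newton sequence for $v=0$ with $x_0,x_1,\ldots\in B_\sigma$ converges to $0$ and satisfies $\|x_{k+1}\|\le\Theta\|x_k\|^2$.*

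*(ii) If $\mathbf S$ has (A), then for all $\bar v,x_0\in B_\sigma$ and $\bar x\in\mathbf S(\bar v)\cap B_\sigma$, some sequence in $\mathbf N(x_0,\bar v)$ converges to $\bar x$ and satisfies $\|x_{k+1}-\bar x\|\le\Theta\|x_k-\bar x\|^2$.*

*(iii) If $\mathbf S$ has (LL), then the sequence in (ii) is the only element of $\mathbf N(x_0,\bar v)\cap B_{3\sigma}$.*

**Proof.** In (i) put $\bar v=0$ and $\bar x=0$. Use (4) with $p=(\bar x,\bar v)$, $z=\bar x$ and $p'=(x,\bar v)$, and set $\Theta=\kappa K/2$. For small $\sigma$ and $x\in B_{3\sigma}$ we obtain

$$\|z'-\bar x\|\le\kappa\|r(x,\bar x)\|\le\Theta\|x-\bar x\|^2.$$

This holds for every $z'\in\mathbf P(x,0)\cap B_\sigma$ in case (i), and for some $z'\in\mathbf P(x,\bar v)$ in case (ii). We have $\|x_0-\bar x\|\le2\sigma$. If $4\Theta\sigma\le1$, each such step at least halves the distance to $\bar x$, so the iterates remain in $B_{3\sigma}$ and converge. This proves (i) and (ii), and (iii) follows from Theorem 3.1(iii). □

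The second corollary is Theorem 3.2 of [6].

**Corollary 4.2** *The following are equivalent:*

*(i) $\mathbf P$ has (U) and (E).*

*(ii) $\mathbf N$ has (U) and (E).*

**Proof.** Under (ii), $\mathbf S$ has (U) by Theorem 3.1, and hence so has $\mathbf P$. Taking first terms of sequences gives (E) for $\mathbf P$.

Under (i), $\mathbf L=\mathbf P(0,\cdot)$ has (U). Then $\mathbf S$ has (U) by (6) and Lemma 2.1, and so has $\mathbf N$. For $(x,v)$ near the origin, (4) and (5) show that the step $z$ supplied by (E) satisfies

$$\|z\|\le\kappa\|v+r(x,0)\|\le\kappa\|v\|+\tfrac12\|x\|.$$

Repeating such steps gives a sequence in $\mathbf N(x,v)$ of norm at most $\max\{\|x\|,2\kappa\|v\|\}$. Thus $\mathbf N$ has (E). □
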